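\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{\indent Theorem}
\newtheorem{lemma}[theorem]{\indent Lemma}
\newtheorem{corollary}[theorem]{\indent Corollary}
\newtheorem{remark}{\indent Remark}

\title{\LARGE \bf Sliding Mode Control of Quantum Systems:\\ From Classical Uncertainties to Quantum Environments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks whether a sliding mode design stays robust when the uncertain fields in the Hamiltonian are operators of a quantum environment rather than numbers. We consider a $d$-level system with a $k$-dimensional sliding mode, and environments whose mean fields, in every state, lie in a given compact convex set. Suppose the probability of failure is at most $p<1/(2d)$ for all classical fields that vary arbitrarily in time within this set. We prove that it is then at most $4k(d-k)p/(1-2dp)$ in every such environment. The bound does not depend on the measurement period, the control law, the coupling strength or the size of the environment. The constant $4k(d-k)$ is the best possible for every $d$ and $k$. Up to an absolute constant, the same loss can be caused by a single spin acting through a single uncertain parameter. For $k\geq2$, both lower bounds use initial states that are entangled with the environment. The results give a design rule for the measurement period.
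\end{abstract}

\section{INTRODUCTION}\label{Sec1}

A quantum device has to work even though its Hamiltonian is known only approximately. Sliding mode control addresses this difficulty by combining unitary control with periodic projective measurements \cite{DP09}, \cite{DP12}. The state is brought to an eigenstate or a subspace, and it is measured often enough that each measurement finds it outside with probability at most $p_0$. For a two-level system with bounded time-varying uncertainties, Dong and Petersen \cite{DP12} obtained two explicit measurement periods, $T^{(1)}$ and $T^{(2)}$. Later work added Markovian decoherence and operator errors \cite{DPR13}, \cite{DPWYR16}. Multi-level systems and sliding subspaces are listed in \cite{DP12} as directions for further study.

Two physical sources of uncertainty are named in \cite{DP12}: noisy magnetic fields and unwanted coupling to other spins. The analysis represents both by unknown real functions of time. However, the field of a spin is an operator. A spin can become entangled with the system, store information about it and act back on it later, and the resulting dynamics need not be a mixture of the dynamics caused by classical fields. This raises the question studied here. \emph{If a design is safe against all classical fields in a given set, what does it guarantee against a quantum environment whose mean fields lie in that set?}

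Let $p_c$ and $p_q$ be the worst probabilities of failure in these two situations. For a $d$-level system with a $k$-dimensional sliding mode, bounded fields with unrestricted time dependence, and $2dp_c<1$, we prove that
\[
p_c\leq p_q\leq\frac{4k(d-k)\,p_c}{1-2d\,p_c}.
\]
Thus the advantage of a quantum environment stays bounded however long it interacts with the system. We show that the constant $4k(d-k)$ is optimal, and that its order is already reached with one uncertain parameter and one environmental spin. The upper bound also applies to state transfer and yields a bound for quantum gates.

Several bounds on the errors caused by quantum environments are available. Marvian and Lidar \cite{ML15} give speed limits for leakage. Kosut, Lidar and Rabitz \cite{KLR25} and Berberich \emph{et al.} \cite{BFKH25} bound the worst-case fidelity through norms of the error Hamiltonian and of its time average. These bounds are expressed through the size of the perturbation, and they do not use the classical worst case. In discrete time, what an arbitrary ancilla can do through a fixed interaction is described by the semidefinite programs of quantum query complexity \cite{BSS03}, \cite{Yolcu}. Scalar and operator coefficients in a single linear expression are compared by Grothendieck's inequality \cite{Pisier}, the matrix cube theorem \cite{BN02}, and the theories of completely bounded maps and matrix convex sets \cite{Paulsen}, \cite{PSS18}. Applied step by step to a time-ordered product, such comparisons lose a factor at each step. So does the approximation of an extremal norm by a quadratic one \cite{AS98}. To our knowledge, no comparison of $p_q$ with $p_c$ that is uniform in time has been given before.

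Our method averages the classical worst-case value function against the projections $|\psi\rangle\langle\psi|$. This averaging map is the coherent-state quantization of Berezin \cite{Berezin} and Lieb \cite{Lieb}. We show that it produces a quadratic Lyapunov function which is valid in all the environments at once, and that its eigenvalues determine the optimal constant.

Section \ref{Sec2} describes the two classes of uncertainties and states the problem. Section \ref{Sec3} gives the main results, the resulting rule for the measurement period and a two-level example. The theorems are proved in Section \ref{Sec4}, and Section \ref{Sec5} concludes the paper. The bound for gates is proved in the Appendix.

\section{Quantum environments and problem formulation}\label{Sec2}

\subsection{Quantum Control Model}

The system has state space $\mathbb{C}^d$ with $d\geq2$, and $\hbar=1$. We write $|\cdot|$ for the norm of a vector and $\|\cdot\|$ for the operator norm. The nominal Hamiltonian $H_0(t)$ is bounded and measurable, and it includes any open-loop control. The uncertainty is specified by Hermitian matrices $V_1,\dots,V_\ell$ and a nonempty compact convex set $\mathcal{E}\subset\mathbb{R}^\ell$.

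A \emph{classical uncertainty} is any measurable function $e(t)$ with values in $\mathcal{E}$. It gives the Hamiltonian
\begin{equation}\label{classical}
H_e(t)=H_0(t)+\sum_{j=1}^{\ell}e_j(t)V_j ,
\end{equation}
whose propagator from time $s$ to time $t$ is denoted by $U_e(t,s)$.

A \emph{quantum environment} consists of a separable Hilbert space $\mathcal{H}_E$ and uniformly bounded, strongly measurable self-adjoint operators $B_j(t)$ on it. It gives the Hamiltonian
\begin{equation}\label{quantum}
\mathbf{H}(t)=H_0(t)\otimes I+\sum_{j=1}^{\ell}V_j\otimes B_j(t),
\end{equation}
whose propagator from $0$ to $t$ is denoted by $\mathbf{U}(t)$. We call the environment \emph{admissible} if
\begin{equation}\label{admissible}
\big(\langle\chi|B_1(t)|\chi\rangle,\dots,\langle\chi|B_\ell(t)|\chi\rangle\big)\in\mathcal{E}
\end{equation}
for all $t$ and all unit vectors $\chi\in\mathcal{H}_E$. The operators need not commute, even at equal times. For $\ell=1$ and $\mathcal{E}=[-\epsilon,\epsilon]$, condition (\ref{admissible}) says that $\|B_1(t)\|\leq\epsilon$.

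A free Hamiltonian $H_E$ of the environment is included by taking $B_j(t)=e^{iH_Et}B_je^{-iH_Et}$. This changes neither (\ref{admissible}) nor any probability for the system. We identify a system operator $A$ with $A\otimes I$.

\subsection{Sliding Modes}

A sliding mode is the range of an orthogonal projection $\Pi$ of rank $k$, where $1\leq k\leq d-1$. We put $m=d-k$. The sliding mode domain is the set of unit vectors $\psi$ with $|\Pi\psi|^2\geq1-p_0$, where $0<p_0<1$.

The setting of \cite{DP12} is $d=2$, $\Pi=|0\rangle\langle0|$ and $H_0=I_z$, where $I_a=\sigma_a/2$ for the Pauli matrices $\sigma_a$. The periods obtained there are
\begin{equation}\label{periods}
T^{(1)}=\frac{\arccos(1-2p_0)}{\epsilon},\qquad
T^{(2)}=\frac{\arccos[1-2(1+\epsilon^{-2})p_0]}{\sqrt{1+\epsilon^2}}.
\end{equation}
The first is for uncertainties $e_xI_x+e_yI_y$ with $e_x^2+e_y^2\leq\epsilon^2$. The second, longer one is for $e_xI_x$ with $|e_x|\leq\epsilon$ and $p_0\leq\epsilon^2/(1+\epsilon^2)$.

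\subsection{Problem Formulation}

Fix a time $T$ and orthogonal projections $\Pi_0$ and $\Pi_1$ of rank $k$. Define
\begin{equation}\label{pcq}
p_c=\sup\|(I-\Pi_1)U_e(T,0)\Pi_0\|^2,\qquad
p_q=\sup\|(I-\Pi_1)\mathbf{U}(T)\Pi_0\|^2 ,
\end{equation}
where the suprema run over all classical uncertainties and all admissible environments, respectively. The choice $\Pi_0=\Pi_1=\Pi$ describes one measurement period, and $\Pi_0\neq\Pi_1=\Pi$ describes a transfer into the sliding mode. Taking $\mathcal{H}_E=\mathbb{C}$ shows that $p_c\leq p_q$.

The definition of $p_q$ covers all joint initial states in the range of $\Pi_0\otimes I$. For $k=1$ these are product states. For $k\geq2$ they may be entangled, as they may be after a successful measurement of $\Pi$.

When $\Pi_0=\Pi_1=\Pi$, let $T_c(p_0)$ be the supremum of the $T$ for which $p_c\leq p_0$ at all times in $[0,T]$, and define $T_q(p_0)$ in the same way from $p_q$. Our problem is to bound $p_q$ in terms of $p_c$, and hence to obtain a safe period from the classical function $T_c$ alone.

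\section{Sliding mode control in a quantum environment}\label{Sec3}

\subsection{General Method}

The method is to carry out the classical design with a smaller allowed probability of failure. It rests on the following theorem.

\begin{theorem}\label{thm1}
For every system (\ref{classical}), every $T$ and all projections $\Pi_0,\Pi_1$ of rank $k$, if $2dp_c<1$, then
\begin{equation}\label{main}
p_q\leq\frac{4k(d-k)\,p_c}{1-2d\,p_c}.
\end{equation}
In all cases, $p_q\leq[4k(d-k)+2d]\,p_c$.
\end{theorem}

The next theorem shows that the constant in (\ref{main}) is optimal. For $d=2$, its system is the one for which $T^{(1)}$ was designed.

\begin{theorem}\label{thm2}
Let $\Pi_0=\Pi_1=\Pi$ and $H_0=\Pi-\frac12I$. Let the uncertain part of the Hamiltonian range over all $Z+Z^\dagger$ with $Z=(I-\Pi)Z\Pi$ and $\|Z\|\leq\epsilon/2$. Then
\[
p_c=\sin^2\frac{\epsilon T}{2}\ \ \text{for } \epsilon T\leq\pi,\qquad
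p_q=\sin^2\big(\sqrt{km}\,\epsilon T\big)\ \ \text{for } \sqrt{km}\,\epsilon T\leq\frac{\pi}{2}.
\]
In particular, $p_q/p_c\to4k(d-k)$ as $T\to0$.
\end{theorem}

This example has $2km$ real uncertain parameters, and its worst environment has $d$ levels. One might hope for a dimension-free constant when there is only one parameter, or when the environment is small. Even both restrictions together do not give one.

\begin{theorem}\label{thm3}
There is an absolute constant $C$ with the following property. For all $d$, $k$ and $0<\vartheta\leq1$, there are constant Hermitian matrices $H_0$ and $V$ and a projection $\Pi$ of rank $k$ commuting with $H_0$ such that:
\begin{enumerate}
\item under $H_0+e(t)V$ with $|e(t)|\leq1$, every state in the sliding mode has probability of failure at most $C\vartheta^2/[k(d-k)]$ at all times in $[0,d]$;
\item under the Hamiltonian $H_0\otimes I+V\otimes\sigma_z-I\otimes\sigma_x$, which describes an admissible environment of one spin, some state in the range of $\Pi\otimes I$ has probability of failure at least $\vartheta^2/4$ at time $d$.
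\end{enumerate}
\end{theorem}

\begin{remark}
Our value of $C$ is very large, and Theorem \ref{thm3} is a statement about the order of growth only. For $k=1$ this growth is invisible in first-order perturbation theory. With one parameter, the first-order leakage amplitude has the form $\int v(t)\otimes B(t)\chi\,dt$ with $v(t)\in\mathbb{C}^{d-1}$ and $\|B(t)\|\leq1$. The complex little Grothendieck inequality \cite{Pisier} bounds its squared norm by $\frac4\pi\sup|\int z(t)v(t)dt|^2$, taken over complex $z$ with $|z(t)|\leq1$. Since $z=\frac14\int_0^{2\pi}e^{i\varphi}|z|\,\mathrm{sgn}\,\Re(ze^{-i\varphi})\,d\varphi$, passing to real $z$ costs at most $(\pi/2)^2$. The first-order ratio is therefore at most $\pi$ in every dimension.
\end{remark}

Theorem \ref{thm1} also gives a bound for gates.

\begin{corollary}\label{gate}
Let $U_\star$ be a unitary matrix. Suppose that for every classical uncertainty, $U_e(T,0)$ is within $\delta$ of $U_\star$ in operator norm, up to a global phase. Then for every admissible environment there is a contraction $X$ on $\mathcal{H}_E$ with
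\[
\|\mathbf{U}(T)-U_\star\otimes X\|\leq4(d+1)\delta .
\]
The linear dependence on $d$ cannot be improved.
\end{corollary}

\subsection{The Design of the Measurement Period $T$}

\begin{corollary}\label{period}
For every system (\ref{classical}) and every sliding mode of dimension $k$,
\begin{equation}\label{rule}
T_c(\tilde p_0)\leq T_q(p_0)\leq T_c(p_0),\qquad\text{where}\quad
\tilde p_0=\frac{p_0}{4km+2dp_0}.
\end{equation}
The first inequality fails for some system if $\tilde p_0$ is replaced by any number larger than $\sin^2\big(\arcsin\sqrt{p_0}\,/(2\sqrt{km})\big)$.
\end{corollary}

Indeed, the right side of (\ref{main}) increases with $p_c$ and equals $p_0$ at $p_c=\tilde p_0$. The last assertion follows from Theorem \ref{thm2}. For $p_0=0.01$, the two tolerances in the corollary differ by less than $1.4\%$ for all $d$ and $k$.

\begin{remark}
Suppose that the nominal control is restarted after each measurement. A successful measurement leaves the joint state in the range of $\Pi\otimes I$, and a time shift of an admissible environment is admissible. Hence, with a period $T\leq T_c(\tilde p_0)$, each period that starts in the sliding mode fails with probability at most $p_0$, conditionally on the whole measurement record. The environment does not have to be reset or to lose its memory.
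\end{remark}

\subsection{An Illustrative Example}

Take the two-level system of \cite{DP12} with the values $p_0=0.01$ and $\epsilon=0.2$ used there, so that $T^{(1)}=1.002$ and $T^{(2)}=1.049$. Let the environment be a second spin with free Hamiltonian $I_z$, initially in $|1\rangle$.

The coupling $\epsilon(I_x\otimes\sigma_x+I_y\otimes\sigma_y)$ is admissible for the disk $e_x^2+e_y^2\leq\epsilon^2$. It exchanges $|01\rangle$ and $|10\rangle$ with probability $\sin^2\epsilon t$. At $t=T^{(1)}$ this is $4p_0(1-p_0)=0.0396$. By Theorem \ref{thm2}, the longest safe period is $T^{(1)}/2=0.501$. The general rule (\ref{rule}) gives $0.498$.

The coupling $\epsilon I_x\otimes\sigma_x$ is admissible for the interval $|e_x|\leq\epsilon$. It exchanges the same two states with probability $\sin^2(\epsilon t/2)$, which is $0.011$ at $t=T^{(2)}$. By (\ref{speed}) below, no admissible environment is faster. The longest safe period is thus exactly $T^{(1)}$, and the gain from $T^{(1)}$ to $T^{(2)}$ is lost. Table \ref{table} collects these results.

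\begin{table}[!htbp]
\centering
\caption{Longest safe measurement periods}\label{table}
\begin{tabular}{|c|c|c|}
\hline
System and uncertainty & Classical fields & Quantum environments\\
\hline
$d=2$, $e_xI_x+e_yI_y$ & $T^{(1)}$ & $T^{(1)}/2$\\
\hline
$d=2$, $e_xI_x$, $p_0<\epsilon^2/(1+\epsilon^2)$ & $T^{(2)}$ & $T^{(1)}$\\
\hline
System of Theorem \ref{thm2} & $T^{(1)}$ & $T^{(1)}/(2\sqrt{km})$\\
\hline
Any system (\ref{classical}) & $T_c(p_0)$ & at least $T_c(\tilde p_0)$\\
\hline
\end{tabular}
\end{table}

\section{Proof of Theorems}\label{Sec4}

Theorem \ref{thm1} is proved in three steps: (I) turn the classical value function into a quadratic Lyapunov function for all admissible environments; (II) bound $p_q$ by a cross-ratio of four eigenvalues; (III) choose the terminal cost and estimate the cross-ratio. Theorem \ref{thm2} is a direct calculation. For Theorem \ref{thm3}, we (I) construct a trap that a spin can keep occupied but no classical field can, and (II) couple two such traps weakly.

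\subsection{Proof of Theorem \ref{thm1}}

Let $\mathbb{S}$ be the unit sphere of $\mathbb{C}^d$, and let $d\psi$ be a positive multiple of its surface measure. For a bounded measurable real function $w$ on $\mathbb{S}$, put
\[
\mathcal{Q}[w]=\int_{\mathbb{S}}w(\psi)\,|\psi\rangle\langle\psi|\,d\psi .
\]
This map is linear and preserves order.

\begin{lemma}\label{transfer}
Let $w_0$ and $w_1$ be Lipschitz functions on $\mathbb{S}$ such that $w_1(U_e(T,0)\psi)\leq w_0(\psi)$ for all $\psi$ and all classical uncertainties. Then every admissible environment satisfies
\[
\mathbf{U}(T)^\dagger\,\mathcal{Q}[w_1]\,\mathbf{U}(T)\leq\mathcal{Q}[w_0].
\]
\end{lemma}

\begin{IEEEproof}
Define
\[
\Phi(t,\psi)=\sup_e w_1(U_e(T,t)\psi),\qquad P(t)=\mathcal{Q}[\Phi(t,\cdot)].
\]
Then $P(T)=\mathcal{Q}[w_1]$ and $P(0)\leq\mathcal{Q}[w_0]$. The Hamiltonians (\ref{classical}) are uniformly bounded, so $\Phi$ and $P$ are Lipschitz. By the theorems of Rademacher and Fubini, almost every $t\in(0,T)$ is a Lebesgue point of $H_0$ such that $\Phi$ is differentiable at $(t,\psi)$ for almost every $\psi$. Fix such a $t$. At a point of differentiability, write
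\[
\partial_A\Phi=\frac{d}{ds}\Phi(t,e^{-isA}\psi)\Big|_{s=0},
\]
which is real-linear in the Hermitian matrix $A$.

Classical uncertainties can be concatenated. Hence $\Phi(t+h,U_e(t+h,t)\psi)\leq\Phi(t,\psi)$ for every constant $e\in\mathcal{E}$ and small $h>0$. Letting $h\to0$ gives
\begin{equation}\label{HJ}
\partial_t\Phi+\partial_{H_0(t)}\Phi+\sum_je_j\,\partial_{V_j}\Phi\leq0\qquad\text{for all }e\in\mathcal{E}.
\end{equation}
Consider the following self-adjoint operator on $\mathcal{H}_E$:
\[
\Gamma(t,\psi)=\big(\partial_t\Phi+\partial_{H_0(t)}\Phi\big)I+\sum_j(\partial_{V_j}\Phi)\,B_j(t).
\]
By (\ref{admissible}) and (\ref{HJ}), its expectation in every unit vector is nonpositive. That is, $\Gamma(t,\psi)\leq0$.

The invariance of $d\psi$ gives $\mathcal{Q}[\Phi(t,e^{-isA}\cdot)]=e^{isA}P(t)e^{-isA}$. Differentiating under the integral by dominated convergence, we get $\mathcal{Q}[\partial_A\Phi]=i[A,P]$, and likewise $\mathcal{Q}[\partial_t\Phi]=\dot P$. Therefore
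\[
\dot P\otimes I+i[\mathbf{H}(t),P\otimes I]=\int_{\mathbb{S}}|\psi\rangle\langle\psi|\otimes\Gamma(t,\psi)\,d\psi\leq0 .
\]
Along any solution $\Psi(t)=\mathbf{U}(t)\Psi(0)$, the Lipschitz function $\langle\Psi(t)|P(t)|\Psi(t)\rangle$ thus has a nonpositive derivative almost everywhere. Comparing its values at $0$ and $T$ proves the lemma.
\end{IEEEproof}

\begin{lemma}\label{cross}
Let $a_1<a_0$, $a_0<b_0$ and $a_1<b_1$. If a unitary operator $\mathbf{U}$ satisfies
\begin{equation}\label{order}
\mathbf{U}^\dagger\big[a_1\Pi_1+b_1(I-\Pi_1)\big]\mathbf{U}\leq a_0\Pi_0+b_0(I-\Pi_0),
\end{equation}
then
\[
\|(I-\Pi_1)\mathbf{U}\Pi_0\|^2\leq\frac{(a_0-a_1)(b_0-b_1)}{(b_0-a_0)(b_1-a_1)}.
\]
\end{lemma}

\begin{IEEEproof}
Let $Q=\mathbf{U}^\dagger(I-\Pi_1)\mathbf{U}$, which is a projection, and let
\[
Y=(a_0-a_1)\Pi_0+(b_0-a_1)(I-\Pi_0),
\]
which is positive and invertible. Subtracting $a_1I$ from (\ref{order}) gives $(b_1-a_1)Q\leq Y$. Hence
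\[
\|Y^{-1/2}Q\|^2=\|Y^{-1/2}QY^{-1/2}\|\leq\frac{1}{b_1-a_1}.
\]
For a unit vector $\xi$ in the range of $Q$, put $q=|\Pi_0\xi|^2$. Then
\[
\frac{q}{a_0-a_1}+\frac{1-q}{b_0-a_1}=|Y^{-1/2}\xi|^2\leq\frac{1}{b_1-a_1}.
\]
Solving for $q$ gives the stated bound, and the supremum of $q$ is $\|\Pi_0Q\|^2=\|(I-\Pi_1)\mathbf{U}\Pi_0\|^2$.
\end{IEEEproof}

With these two lemmas we prove Theorem \ref{thm1}.

\begin{IEEEproof}
Take any $p$ with $p_c<p<1/(2d)$. Put $\gamma=\arcsin\sqrt p$ and $s=\sin^2(\gamma/2)$. Then $p=4s(1-s)$, and $p<1/4$ implies $s\leq p/3$. Define $\beta\in(0,\pi/2)$ by $\sin^2\beta=m/d$, and set
\[
\beta_0=\beta-\gamma/2,\qquad\beta_1=\beta+\gamma/2 .
\]
Since $s<1/d\leq\min(\sin^2\beta,\cos^2\beta)$, both angles lie in $(0,\pi/2)$.

For $n=0,1$, let $\alpha_n(\psi)=\arccos|\Pi_n\psi|$. This is the geodesic distance on $\mathbb{S}$ from $\psi$ to the unit vectors in the range of $\Pi_n$. Each $U_e(T,0)$ is an isometry of $\mathbb{S}$ that maps $\{\alpha_0=0\}$ into $\{\alpha_1\leq\gamma\}$. The triangle inequality gives
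\[
\alpha_1(U_e(T,0)\psi)\leq\alpha_0(\psi)+\gamma .
\]
So Lemma \ref{transfer} applies to $w_1=\theta(\alpha_1)$ and $w_0=\theta(\alpha_0+\gamma)$ for every nondecreasing Lipschitz function $\theta$. Letting $\theta$ tend boundedly and pointwise to the indicator of $[\beta_1,\infty)$, we obtain
\begin{equation}\label{indicator}
\mathbf{U}(T)^\dagger\,\mathcal{Q}[1_{\{\alpha_1\geq\beta_1\}}]\,\mathbf{U}(T)\leq\mathcal{Q}[1_{\{\alpha_0\geq\beta_0\}}].
\end{equation}

For a uniformly random $\psi$, the variable $|\Pi_n\psi|^2$ has the beta distribution with parameters $k$ and $m$. We can therefore normalize $d\psi$ so that $\alpha_n$ has the density $\cos^{2k-1}\alpha\,\sin^{2m-1}\alpha$. The matrix $\mathcal{Q}[1_{\{\alpha_n\geq\beta_n\}}]$ commutes with every unitary that commutes with $\Pi_n$, so it equals $a_n\Pi_n+b_n(I-\Pi_n)$ for some numbers $a_n$ and $b_n$. With $G(\alpha)=\cos^{2k}\alpha\,\sin^{2m}\alpha$, the traces of the two blocks give
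\[
a_n=\frac1k\int_{\beta_n}^{\pi/2}G(\alpha)\cot\alpha\,d\alpha,\qquad
b_n=\frac1m\int_{\beta_n}^{\pi/2}G(\alpha)\tan\alpha\,d\alpha .
\]
Since $G'=2G\,(m\cot\alpha-k\tan\alpha)$, we have $b_n-a_n=G(\beta_n)/(2km)>0$, and $G$ is largest at $\beta$. Also $a_1<a_0$. By (\ref{indicator}) and Lemma \ref{cross},
\begin{equation}\label{ratio}
p_q\leq4km\,\frac{G(\beta)^2}{G(\beta_0)G(\beta_1)}\int_{\beta_0}^{\beta_1}\cot\alpha\,d\alpha\int_{\beta_0}^{\beta_1}\tan\alpha\,d\alpha .
\end{equation}

The identities $\sin\beta_0\sin\beta_1=\sin^2\beta-s$ and $\cos\beta_0\cos\beta_1=\cos^2\beta-s$ give
\[
\frac{G(\beta_0)G(\beta_1)}{G(\beta)^2}=\Big(1-\frac{sd}{k}\Big)^{2k}\Big(1-\frac{sd}{m}\Big)^{2m}.
\]
Together with $\ln(u/v)\leq(u-v)/\sqrt{uv}$ for $u\geq v>0$, they also give
\[
\int_{\beta_0}^{\beta_1}\cot\alpha\,d\alpha\leq\frac{2\sqrt s\,\cos\beta}{\sqrt{\sin^2\beta-s}},\qquad
\int_{\beta_0}^{\beta_1}\tan\alpha\,d\alpha\leq\frac{2\sqrt s\,\sin\beta}{\sqrt{\cos^2\beta-s}}.
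\]
Substituting into (\ref{ratio}), we find
\[
p_q\leq\frac{16km\,s}{(1-sd/k)^{2k+1/2}\,(1-sd/m)^{2m+1/2}}.
\]
Here $sd<1/6$. By Bernoulli's inequality, each factor in the denominator is at least $1-\frac52sd$. Hence
\[
p_q\leq\frac{4km\,p}{(1-s)(1-5sd)}\leq\frac{4km\,p}{1-6sd}\leq\frac{4km\,p}{1-2dp}.
\]
Letting $p\downarrow p_c$ proves (\ref{main}). It follows that $p_q\leq(4km+2dp_q)p_c\leq(4km+2d)p_c$. If $2dp_c\geq1$, the bound $p_q\leq(4km+2d)p_c$ holds because $p_q\leq1$.
\end{IEEEproof}

\subsection{Proof of Theorem \ref{thm2}}

\begin{IEEEproof}
We first recall the usual speed limit. If $\|(I-\Pi)\mathbf{H}(t)\Pi\|\leq\nu$, then $p(t)=|(I-\Pi)\Psi(t)|^2$ satisfies $\dot p\leq2\nu\sqrt{p(1-p)}$. For $p(0)=0$ this gives
\begin{equation}\label{speed}
p(t)\leq\sin^2\nu t,\qquad0\leq\nu t\leq\pi/2 .
\end{equation}
Passing to the frame that rotates with $H_0$ multiplies $Z$ by a phase. This preserves both classes of uncertainties, so we may take $H_0=0$. Let $|1\rangle,\dots,|d\rangle$ be an orthonormal basis whose first $k$ vectors span the sliding mode.

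For classical uncertainties, (\ref{speed}) holds with $\nu=\epsilon/2$, and $Z=\frac\epsilon2|d\rangle\langle1|$ attains it.

For a quantum environment, the coupling is $\mathbf{Z}+\mathbf{Z}^\dagger$, where $\mathbf{Z}$ is an $m\times k$ matrix of operators on $\mathcal{H}_E$. Admissibility means that $\|\langle\chi|\mathbf{Z}|\chi\rangle\|\leq\epsilon/2$ for all unit $\chi$. Each entry of $\mathbf{Z}$ then has numerical radius at most $\epsilon/2$, and hence norm at most $\epsilon$. So $\|\mathbf{Z}\|\leq\sqrt{km}\,\epsilon$, and (\ref{speed}) gives the upper bound for $p_q$.

To attain it, we use the maximally entangled construction that is standard for completely bounded norms \cite{Paulsen}. Let $\mathcal{H}_E=\mathbb{C}^d$ and
\[
\mathbf{Z}=\epsilon\sum_{a\leq k<b}|b\rangle\langle a|\otimes|b\rangle\langle a|=\sqrt{km}\,\epsilon\,|\Xi_1\rangle\langle\Xi_0|,
\]
where $\Xi_0=k^{-1/2}\sum_{a\leq k}|aa\rangle$ and $\Xi_1=m^{-1/2}\sum_{b>k}|bb\rangle$. The matrix $\langle\chi|\mathbf{Z}|\chi\rangle$ has entries $\epsilon\bar\chi_b\chi_a$. Its norm is $\epsilon\,|\Pi\chi|\,|(I-\Pi)\chi|\leq\epsilon/2$, so this environment is admissible. The state $\Xi_0$ evolves into $\cos(\sqrt{km}\,\epsilon t)\,\Xi_0-i\sin(\sqrt{km}\,\epsilon t)\,\Xi_1$, which completes the proof.
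\end{IEEEproof}

\subsection{Proof of Theorem \ref{thm3}}

The trap is a precessing two-level core that leaks into the other levels through the factor $e-\sigma_z$. A number $e(t)$ cannot follow the observable $\sigma_z$ during the precession, but an entangled spin can. The latter cancellation is the one used in back-action evasion \cite{TC12}. The trap is also analogous to stable switched systems that have no common quadratic Lyapunov function \cite{DM99}.

\begin{lemma}\label{trap}
Let $C_1=42\cdot10^4$. For $n\geq2$, let $R:\mathbb{C}^n=\mathbb{C}^2\oplus\mathbb{C}^{n-2}\to\mathbb{C}^2$ be the projection onto the first summand. There are Hermitian matrices $A$ and $M$ on $\mathbb{C}^n$ such that:

(a) if $i\dot\xi=(A+e(t)M)\xi$ with $e$ measurable, $|e(t)|\leq1$ and $|\xi|=1$, then the integral of $|R\xi(t)|^2$ over any interval of length $n$ is at most $C_1$;

(b) $A\otimes I+M\otimes\sigma_z-I\otimes\sigma_x$ annihilates $(R^\dagger\otimes I)\Omega$, where $\Omega=(|00\rangle+|11\rangle)/\sqrt2$.
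\end{lemma}

\begin{IEEEproof}
We have $(\sigma_x\otimes I)\Omega=(I\otimes\sigma_x)\Omega$ and $(\sigma_z\otimes I)\Omega=(I\otimes\sigma_z)\Omega$. For $n=2,3$ it suffices to take $A=\sigma_x\oplus0$ and $M=0$.

For $n\geq4$, put $J=\lfloor n/4\rfloor$ and $L=J/6$. For integers $j$, put
\[
\omega_j=\frac{2\pi j}{L},\qquad f_j=\max\Big(1-\frac{|j|}{J},0\Big),\qquad c_j=\frac18\sqrt{\frac{f_j}{L}}.
\]
Split $4J$ of the coordinates into $x=R\xi\in\mathbb{C}^2$ and $y_j\in\mathbb{C}^2$ for $|j|<J$. Let $A$ and $M$ vanish on the remaining coordinates, and define them otherwise by
\begin{equation}\label{trapeq}
i\dot x=\sigma_xx+(e-\sigma_z)\sum_jc_jy_j,\qquad
i\dot y_j=\omega_jy_j+c_j(e-\sigma_z)x .
\end{equation}
Both matrices are Hermitian, and (b) follows from the two identities for $\Omega$.

For (a), let $\|\cdot\|_2$ and $(\cdot,\cdot)$ be the norm and inner product of $L^2[0,L]$, and put $N=\|x\|_2$. Since $n\leq7J=42L$, it is enough to prove that $N<100$ for every solution. Suppose that $N\geq100$. Write
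\[
F=(e-\sigma_z)x,\qquad z=\sum_jc_jy_j,\qquad h=(e-\sigma_z)z,
\]
so that $\|F\|_2\leq2N$. From (\ref{trapeq}),
\begin{equation}\label{ysol}
y_j(t)=e^{-i\omega_jt}y_j(0)-ic_j\int_0^te^{-i\omega_j(t-\tau)}F(\tau)\,d\tau .
\end{equation}
The Fej\'er kernel $\kappa(t)=L^{-1}\sum_jf_je^{-i\omega_jt}$ is nonnegative and has integral $1$ over $[0,L]$. By (\ref{ysol}),
\[
z(t)=\sum_jc_je^{-i\omega_jt}y_j(0)-\frac{i}{64}\int_0^t\kappa(t-\tau)F(\tau)\,d\tau .
\]
Orthogonality and Young's inequality give $\|z\|_2\leq1/8+N/32$. Hence
\begin{equation}\label{hbound}
\|h\|_2\leq\frac14+\frac{N}{16}\leq\frac{N}{15},\qquad\|\dot x\|_2\leq\frac{16}{15}N .
\end{equation}

Let $\hat F_j=L^{-1/2}\int_0^Le^{i\omega_j\tau}F(\tau)d\tau$, and let $S$ be the self-adjoint operator that multiplies the $j$th Fourier coefficient by $f_j$. At $t=L$, equation (\ref{ysol}) reads $y_j(L)-y_j(0)=-\frac i8\sqrt{f_j}\,\hat F_j$. The vectors $y(L)$ and $y(0)$ have norm at most $1$, and $f_j^2\leq f_j$. Also $1-f_j\leq|\omega_j|/(12\pi)$ for all $j$. Thus
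\begin{equation}\label{fejer}
\|SF\|_2\leq16,\qquad\|u-Su\|_2\leq\frac{1}{36}\|\dot u\|_2
\end{equation}
for every Lipschitz function $u$ with $u(0)=u(L)$.

For $x\neq0$, let $r_a=\langle x|\sigma_a|x\rangle/|x|^2$ be the components of its unit Bloch vector. Define
\[
\phi(x)=(r_z-\sigma_z)x,\qquad\Lambda(x)=\tfrac12|x|^2r_yr_z,
\]
with $\phi(0)=0$ and $\Lambda(0)=0$. Then $|\phi(x)|\leq|x|$ and $|\Lambda(x)|\leq|x|^2/4$. Since $|\nabla r_z|\leq2/|x|$, the map $\phi$ is $4$-Lipschitz, and $\Lambda$ is continuously differentiable with $|\nabla\Lambda|\leq2|x|$. The vector $\phi(x)$ is orthogonal to $x$. Therefore, whatever the value of $e$,
\begin{equation}\label{variance}
\langle\phi(x)|F\rangle=|x|^2(1-r_z^2)\in[0,1].
\end{equation}
Along $i\dot x=\sigma_xx$ we have $\dot r_y=-2r_z$ and $\dot r_z=2r_y$. So, along (\ref{trapeq}),
\[
\frac{d\Lambda}{dt}\leq|x|^2(r_y^2-r_z^2)+2|x||h|\leq2\langle\phi(x)|F\rangle-|x|^2+2|x||h| .
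\]
Integrating and using (\ref{hbound}), we get
\begin{equation}\label{Nbound}
N^2\leq2(\phi(x),F)+\frac{2}{15}N^2+\frac12 .
\end{equation}

Finally, let $\zeta(t)=\min(1,t,L-t)$ and $u=\zeta\,\phi(x)$. Then $\int_0^L(1-\zeta)dt\leq1$, $\|u\|_2\leq N$, and $\|\dot u\|_2\leq\sqrt2+4\|\dot x\|_2\leq\frac92N$. By (\ref{variance}) and (\ref{fejer}),
\[
(\phi(x),F)\leq1+|(u,SF)|+|(u-Su,F)|\leq1+16N+\frac{N^2}{4}.
\]
With (\ref{Nbound}) this gives $\frac{11}{30}N^2\leq32N+\frac52$, which is false for $N\geq100$.
\end{IEEEproof}

We now prove Theorem \ref{thm3}. Property (a) is used in the way that Kato's smoothness estimates are used in scattering theory \cite{Kato}.

\begin{IEEEproof}
Write $\mathbb{C}^d=\mathbb{C}^k\oplus\mathbb{C}^m$, and let $\Pi$ project onto the first block. Lemma \ref{trap} gives $A_0,M_0,R_0$ for $n=k$ and $A_1,M_1,R_1$ for $n=m$. Let $\Omega_0$ and $\Omega_1$ be the corresponding vectors in (b).

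Blocks of dimension one are treated as follows, with $|\pm\rangle=(|0\rangle\pm|1\rangle)/\sqrt2$. If $k=1$, take $A_0=1$, $M_0=0$, $R_01=|+\rangle$ and $\Omega_0=1\otimes|+\rangle$. If $m=1$, take $A_1=-1$, $M_1=0$, $R_11=|-\rangle$ and $\Omega_1=1\otimes|-\rangle$. In these cases (a) is trivial, and the operator in (b) annihilates the chosen vector.

Extend $R_0$ and $R_1$ by zero to the other block, and set
\[
H_0=A_0\oplus A_1,\qquad V=(M_0\oplus M_1)+\frac{\vartheta}{d}W,\qquad W=R_1^\dagger\sigma_zR_0+R_0^\dagger\sigma_zR_1 .
\]
The matrix $W$ exchanges the two blocks, and $\|W\|\leq1$.

For assertion 1), fix $e(\cdot)$ and $\tau\leq d$. Let $\psi(t)$ be a normalized solution that starts in the first block. Let $U'$ be the block-diagonal propagator obtained by omitting $W$, and let $\varphi(t)=U'(t,\tau)\varphi_1$ for a unit vector $\varphi_1$ in the second block. Differentiating $\langle\varphi(t)|\psi(t)\rangle$ gives
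\begin{equation}\label{amplitude}
\langle\varphi_1|\psi(\tau)\rangle=-\frac{i\vartheta}{d}\int_0^\tau e(t)\,\langle R_1\varphi(t)|\sigma_z|R_0\psi(t)\rangle\,dt .
\end{equation}
An interval of length at most $d$ is covered by at most $2d/n$ intervals of length $n\leq d$. So (a) gives $\|R_1\varphi\|_{L^2[0,\tau]}\leq\sqrt{2C_1d/m}$. Next, Duhamel's formula reads
\[
\psi(t)=U'(t,0)\psi(0)-\frac{i\vartheta}{d}\int_0^te(s)\,U'(t,s)W\psi(s)\,ds .
\]
Applying (a) to each term and using Minkowski's inequality, we get
\[
\|R_0\psi\|_{L^2[0,\tau]}\leq(1+\vartheta)\sqrt{2C_1d/k}.
\]
By the Cauchy--Schwarz inequality, the modulus of (\ref{amplitude}) is at most $4C_1\vartheta/\sqrt{km}$. This proves 1) with $C=16C_1^2$.

For assertion 2), expand the propagator over $[0,d]$ in a Dyson series in the term $\frac{\vartheta}{d}W\otimes\sigma_z$. The rest of the Hamiltonian is block diagonal and annihilates $\Omega_0$ and $\Omega_1$. Hence only odd orders contribute to the amplitude from $\Omega_0$ to $\Omega_1$, and the term of order $j$ has modulus at most $\vartheta^j/j!$. The first-order term is
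\[
-i\vartheta\,\big\langle(R_1\otimes I)\Omega_1\big|\,\sigma_z\otimes\sigma_z\,\big|(R_0\otimes I)\Omega_0\big\rangle .
\]
The vector on the right is $\Omega$ or $|{+}{+}\rangle$, and the vector on the left is $\Omega$ or $|{-}{-}\rangle$. Since $\Omega=(|{+}{+}\rangle+|{-}{-}\rangle)/\sqrt2$, the matrix element is $1$ or $1/\sqrt2$. For $0<\vartheta\leq1$, the amplitude therefore has modulus at least
\[
\frac{\vartheta}{\sqrt2}-(\sinh\vartheta-\vartheta)\geq\frac{\vartheta}{2}.
\]
As $\Omega_1$ is orthogonal to the range of $\Pi\otimes I$, this proves 2).
\end{IEEEproof}

\section{CONCLUSIONS}\label{Sec5}

A sliding mode design that is robust against all time-varying classical fields in a compact convex set is also robust against all quantum environments with mean fields in that set. For small probabilities of failure, the worst possible cost is a factor $4k(d-k)$, and a single spin can impose a cost of this order. Designing for the probability $\tilde p_0$ in (\ref{rule}) gives a safe measurement period without a model of the environment.

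Three questions remain open. 1) Theorem \ref{thm1} is sharp to leading order in $p_c$. We do not know whether $\arcsin\sqrt{p_q}\leq2\sqrt{k(d-k)}\,\arcsin\sqrt{p_c}$ always holds, which would make the system of Theorem \ref{thm2} extremal at every probability. 2) For one uncertain parameter, we have found the order of the best constant but not its value. 3) Lemma \ref{transfer} uses the concatenation of classical uncertainties, so it does not cover designs that are robust only against constant or band-limited fields. A comparison for those classes would have to restrict the dynamics of the environment as well.

\section*{Appendix: Proof of Corollary \ref{gate}}

\begin{IEEEproof}
Put $\mathbf{U}'=U_\star^\dagger\mathbf{U}(T)$. For a projection $\Pi\neq0,I$ on $\mathbb{C}^d$, apply Theorem \ref{thm1} with $\Pi_0=\Pi$ and $\Pi_1=U_\star\Pi U_\star^\dagger$. Then $p_c\leq\delta^2$, so
\[
\|(I-\Pi)\mathbf{U}'\Pi\|^2\leq(d^2+2d)\delta^2 .
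\]
The same bound holds with $\Pi$ and $I-\Pi$ exchanged. Hence $\|[\mathbf{U}',\Pi]\|\leq(d+1)\delta$ for every projection $\Pi$.

Every Hermitian contraction on $\mathbb{C}^d$ is a convex combination of matrices $2\Pi-I$. The real and imaginary parts of a unitary matrix $g$ are Hermitian contractions, so $\|[\mathbf{U}',g]\|\leq4(d+1)\delta$. The Haar average of $g\mathbf{U}'g^\dagger$ commutes with all system operators, and it therefore equals $I\otimes X$ for a contraction $X$. It lies within $4(d+1)\delta$ of $\mathbf{U}'$, which proves the bound.

For the last assertion, take the system of Theorem \ref{thm2} with $k=\lfloor d/2\rfloor$. The hypothesis holds with $U_\star=e^{-iH_0T}$ and $\delta=\epsilon T/2$. Every operator $U_\star\otimes X$ commutes with $\Pi$. For the environment constructed in that proof and small $\delta$, its distance from $\mathbf{U}(T)$ is thus at least $\sin(2\sqrt{km}\,\delta)$, and $2\sqrt{km}\geq d-1$.
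\end{IEEEproof}

\end{document}
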